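# The exact amount of drift forced by dependency between data and time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data stream drifts if and only if data and time are stochastically dependent. This characterization does not say how much drift a given dependency produces. We measure the drift in a sample of $n$ observations by its Kullback–Leibler distance $\Delta$ from the exchangeable laws, and the dependency by a mutual information $\mathcal I$. For every division of the sample into time windows and every value of $\mathcal I$, we determine the least possible value of $\Delta$. The result holds on arbitrary measurable spaces and for arbitrarily dependent observations. For independent observations it gives $c_r\,n\mathcal I\le\Delta\le n\mathcal I$, where $c_r\ge\frac12$ is explicit and both constants are optimal. The proof determines the sharp subadditivity inequality for entropy on every multislice. As an application, any probabilistic classifier yields a valid drift test without permutations.

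## 1 INTRODUCTION

Most learning methods assume that the order of their training data carries no information. For data collected over time this often fails, because the generating distribution moves. This is known as drift, and many methods have been designed to detect it or adapt to it (Gama et al., 2014).

Hinder, Artelt and Hammer (2019) model drift by a Markov kernel from time to data. They prove that proper drift is equivalent to dependency between data and time (their Theorem 4), and to the existence of two time windows with different distributions (their Theorem 2). Later work builds detectors on this equivalence (Hinder et al., 2020), examines it for dependent data (Hinder et al., 2024a), describes the drifts that a windowing scheme misses (Hinder et al., 2024b), and uses it to localize drift (Hinder et al., 2026). The equivalence itself remains qualitative: one quantity vanishes exactly when another does.

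A quantitative version has to say how far a drifting sample is from all samples without drift. For independent observations, the distance from the i.i.d. laws is exactly $n$ times the mutual information (Turner et al., 2024). Permutation tests, however, have the larger null hypothesis of exchangeability. The nearest exchangeable law is the symmetrization of the sample (see Koning, 2023). This is a mixture of $n!$ laws, and its relation to the dependency of a single observation on time is not apparent.

We show that this relation is governed by the subadditivity of entropy on a multislice, the set of words with prescribed letter counts $r=(r_1,\dots,r_m)$. To our knowledge, the sharp constant has been published only for special counts.

- For $r=(1,\dots,1)$ it was found by Bristiel and Caputo (2024), who improved the constant $\frac12$ of Carlen, Lieb and Loss (2006).
- For $r=(1,n-1)$ it is dual to a convolution inequality of Kane and Tao (2017) and Ivanisvili (2017).
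- For $r=(k,k)$ it corresponds to the additive energy bound of de Dios Pont et al. (2023) and Kovač (2023).

In these cases a point mass is extremal. One might expect this for every $r$, a guess which, as far as we recall, goes back to Bristiel and Caputo. It already fails for $r=(1,2,2)$.

In this contribution we solve the problem for every $r$. We first define the amount of drift and the amount of dependency. We then state the entropy inequality and derive the exact relation between the two. Finally, we turn the inequality into a drift test.

## 2 A QUANTITATIVE THEORY OF DRIFT

Proofs are given in the supplemental material, whose statements carry the prefix "A". We write $H$ for entropy, $D$ for Kullback–Leibler divergence and $I$ for mutual information. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

### 2.1 Definition of the amount of drift

Let $\mathfrak T$ and $\mathfrak X$ be measurable spaces. As in Hinder et al. (2019), a *drift process* consists of a Markov kernel $p_t$ from $\mathfrak T$ to $\mathfrak X$ and a probability measure $P_T$ on $\mathfrak T$. It has *proper drift* if its joint law $p_t\otimes P_T$ cannot be obtained from a constant kernel.

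**Definition 1.** A *sample* consists of time stamps $\mathbf T=(T_1,\dots,T_n)$ and observations $\mathbf X=(X_1,\dots,X_n)$ such that $X_i$ has conditional law $p_{T_i}$ given $\mathbf T$. It is *independent* if $\mathbf X$ has conditional law $p_{T_1}\times\dots\times p_{T_n}$.

The stamps may be fixed or random. Unless stated otherwise, the observations may depend on each other in any way.

**Definition 2.** A law on $\mathfrak X^n\times\mathfrak T^n$ is *exchangeable* if it is invariant under permuting the observations while keeping the stamps in place. The *amount of drift* of a sample with law $\mathbb P$ is
$$\Delta=\inf\{D(\mathbb P\,\|\,Q): Q\text{ exchangeable}\}.$$

An independent sample with fixed stamps has $\Delta=0$ exactly when all the $p_{T_i}$ agree. For dependent samples, $\Delta$ also registers other violations of exchangeability.

**Definition 3.** Divide $[n]$ into $m\ge2$ *windows* of sizes $1\le r_1\le\dots\le r_m$. We call $r=(r_1,\dots,r_m)$ the *design*. Draw an index uniformly and independently of the sample, and let $X$, $T$ and $J$ be its observation, stamp and window. The *dependency* is
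$$\mathcal I=I(X;J\mid\mathbf T)=I(J;X,\mathbf T).$$

Suppose the stamps are fixed. Then $n\mathcal I=\sum_j r_jD(\bar p_j\|\bar p)$, where $\bar p_j$ is the mean distribution in window $j$ and $\bar p$ is the overall mean. So $\mathcal I$ measures how much the windows differ. If each window has a single stamp, then $\mathcal I=I(X;T)$ is the dependency between data and time.

### 2.2 Road map

Shuffle the observations uniformly at random. Let $Z$ consist of the shuffled observations and $\mathbf T$, and let $W_i$ be the window from which the $i$-th shuffled observation came. Figure 1 summarizes the argument. The function $\Lambda_r$ and the constant $c_r$ are defined in Section 2.3.

$$\underbrace{\Delta}_{\text{drift}}\ \ge\ I(W;Z)\ \overset{\text{Theorem 1}}{\ge}\ \Lambda_r\Big(\sum_iI(W_i;Z)\Big)\ \ge\ \Lambda_r(n\mathcal I)\ \ge\ c_r\underbrace{n\mathcal I}_{\text{dependency}}$$

*Figure 1: From dependency to drift.*

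### 2.3 Drift as information about the order of arrival

A *word of type $r$* is an element of $[m]^n$ that contains each letter $j$ exactly $r_j$ times. For $A\subset[m]$ let $n_A=\sum_{j\in A}r_j$. For a partition $\mathcal P$ of $[m]$ put
$$S^*(\mathcal P)=\sum_{A\in\mathcal P}n_A\log\frac n{n_A},\qquad H^*(\mathcal P)=\log\frac{n!}{\prod_{A\in\mathcal P}n_A!}.$$

**Definition 4.** For $0\le j<m$, let $\mathcal P_j$ be the partition into $\{1\},\dots,\{j\}$ and $\{j+1,\dots,m\}$. It separates the $j$ smallest windows and merges the others. Let $\Lambda_r$ be the function whose graph is the lower boundary of the convex hull of the $m$ points $(S^*(\mathcal P_j),H^*(\mathcal P_j))$. Its slope at the origin is
$$c_r=\min_{1\le j<m}\frac{H^*(\mathcal P_j)}{S^*(\mathcal P_j)}.$$

The function $\Lambda_r$ is convex and increasing, and $\Lambda_r(x)\ge c_rx$.

**Theorem 1.** *Let $W$ be any random word of type $r$, and let $W^*$ be a uniform one. Then their laws satisfy*
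$$D(W\|W^*)\ \ge\ \Lambda_r\Big(\sum_{i=1}^nD(W_i\|W_i^*)\Big)\ \ge\ c_r\sum_{i=1}^nD(W_i\|W_i^*).$$
*For every $r$, the function $\Lambda_r$ is the largest convex function, and $c_r$ the largest constant, for which this holds.*

**Remark 1.** By Lemma A.1 and (A.1), every design satisfies
$$c_r\ge\frac{\log n!}{n\log n}\ge\max\Big(\frac12,\ 1-\frac1{\log n}\Big),$$
and $m$ windows of equal size $k$ give $c_r=\log(n!/k!^m)/(n\log m)$. For $k=1$ this is the constant of Bristiel and Caputo. For $r=(1,2,2)$, a point mass gives the ratio $0.6448\ldots$, whereas $\mathcal P_1$ gives $c_r=0.6432\ldots$.

### 2.4 Drift as an amount of dependency

We can now state the main result.

**Theorem 2.** *Let $r$ be any design.*

1. *Every sample satisfies $\Delta\ge\Lambda_r(n\mathcal I)$.*
2. *For every possible value of $\mathcal I$ there is a sample with fixed stamps, one per window, for which equality holds.*
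3. *If the sample is independent and each window has a single stamp, then*
$$c_r\,n\mathcal I\ \le\ \Delta\ \le\ n\mathcal I .$$
*Neither constant can be improved within this class of samples.*

For an independent sample with fixed stamps, part 3 at the level zero says that the distributions agree exactly when data and time are independent. This is the equivalence of Hinder et al. for the empirical distribution of the stamps. Parts 1 and 2 give the exact least amount of drift at every other level.

Taking two windows gives a quantitative statement about change points. For fixed stamps and any split after $k$ observations, whatever their dependence,
$$\Delta\ \ge\ \frac{\log\binom nk}{k\log\frac nk+(n-k)\log\frac n{n-k}}\Big(kD(\bar p_{\le k}\|\bar p)+(n-k)D(\bar p_{>k}\|\bar p)\Big).$$

A general time distribution is covered by taking windows of size one.

**Corollary 1.** *Let $(p_t,P_T)$ be any drift process, and let $\Delta_n$ be the amount of drift of $n$ independent draws from $p_t\otimes P_T$. For each $n\ge2$, the process has proper drift if and only if $\Delta_n>0$. Moreover, $\Delta_n/n\to I(X;T)$ in $[0,\infty]$.*

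## 3 APPLICATIONS

### 3.1 Drift detection without permutations

Let $h(j\mid x)$ be a probabilistic classifier that predicts the window from the observation. It may depend on the stamps and, symmetrically, on the observations. Write $j(i)$ for the window of index $i$, and put
$$E_c=\prod_{i=1}^n\Big(\frac{h(j(i)\mid X_i)}{r_{j(i)}/n}\Big)^{c}.$$

**Corollary 2.** *Let $c>0$. The bound $\mathbb E_Q[E_c]\le1$ holds for all spaces, classifiers and exchangeable laws $Q$ if and only if $c\le c_r$.*

By Markov's inequality, the following test has level $\alpha$ under exchangeability.

> **Algorithm 1.** Compute $c_r$ from Definition 4. Report drift if $E_{c_r}\ge1/\alpha$.

The test evaluates the classifier once per observation. If $h$ is the true posterior of $J$, then $\mathbb E\log E_{c_r}=c_r\,n\mathcal I$.

## 4 DISCUSSION

We have determined, for every design, the least amount of drift that a given dependency between data and time can produce. In the extremal samples, an observation identifies its window if that window is among the smallest, and otherwise reveals only that it is not.

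Independent samples attain the vertices of $\Lambda_r$, and hence the constant $c_r$. The samples we use between the vertices are dependent. The exact minimum over independent samples with fixed stamps at those intermediate values remains open.

## A SUPPLEMENTAL MATERIAL

### A.1 Theorems and proofs

We first prove two weighted entropy inequalities, one for two letters (Lemma A.2) and one for any number of letters (Lemma A.4). Lemma A.5 combines them by an induction over partitions.

Revealing a word step by step is the method of Radhakrishnan (1997), Lee and Yau (1998), and Bristiel and Caputo (2024). The sign-change argument in Lemma A.2 is that of Karlin and Novikoff (1963). The parametrized minimization in Lemma A.5 is modelled on principal partitions (Narayanan, 1991).

#### A.1.1 Notation and factorials

A star denotes the value of a quantity for the uniform word. Put $\eta(x)=-x\log x$ and
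$$g(d)=\frac{\log d!}d,\qquad e_d=d\log\Big(1+\frac1d\Big),\qquad \gamma(k,n)=\frac{g(n)-g(k)}{\log n-\log k}\quad(1\le k<n),$$
with $e_0=0$. For any type with at least two letters,
$$\log\frac{n!}{\prod_jr_j!}=\sum_j\gamma(r_j,n)\,r_j\log\frac n{r_j}.\tag{A.1}$$
For $n=k+l$ let $\tau(k,l)=k\log\frac nk+l\log\frac nl-\log\binom nk$.

We will often use the following form of Jensen's inequality. If $E\subset F$ are events and $F$ is determined by $Y$, then
$$\mathbb E\,\eta(P(E\mid Y))\le P(E)\log\frac{P(F)}{P(E)}.\tag{A.2}$$

**Lemma A.1.**

1. *On the positive integers, $g(d)$ is a strictly convex function of $\log d$. The function $\gamma$ increases in both arguments, and $\frac12\le\gamma<1$.*
2. *$\tau(k,l)$ increases in $l$, and $\tau(k,1)=e_k$.*
3. *For $2\le k<n$ we have $\gamma(k,n)-\gamma(k-1,n)\le\frac18\log\frac k{k-1}$.*

*Proof.* 1. We have
$$\gamma(d,d+1)=\frac{(e_1+\dots+e_d)/d}{(d+1)\log(1+1/d)}.$$
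The numerator increases and is less than $1$. The denominator decreases and exceeds $1$. Finally, $\gamma(1,2)=\frac12$.

2. This follows from $\tau(k,l+1)-\tau(k,l)=e_{k+l}-e_l$.

3. For positive integers $x$,
$$\log x!-x\log x+x=\int_0^\infty\{t\}\Big(\frac1t-\frac1{x+t}\Big)dt,$$
where $\{t\}$ is the fractional part. Indeed, both sides vanish at $0$ and have increments $\int_0^1\frac{t\,dt}{x+t}=1-e_x$. Thus $g$ extends to all $x>0$ as $\log x-1+\int_0^\infty\frac{\{t\}}{t(x+t)}dt$. Its second derivative with respect to $\log x$ is
$$\int_0^\infty\frac{\{t\}}t\,\frac{x(x-t)}{(x+t)^3}\,dt\le\int_0^x\frac{x(x-t)}{(x+t)^3}\,dt=\frac14.$$
The difference in question is $\log\frac k{k-1}$ times a second divided difference, which is at most $\frac18$. ∎

#### A.1.2 Words with two letters

In this subsection, $W$ has $k\ge1$ ones and $l\ge1$ zeros, and $n=k+l$. Put $q_i=P(W_i=1)$ and $y_i=1-q_i$, and let $S_1=\sum_i\eta(q_i)$ and $S_0=\sum_i\eta(y_i)$. We always write $y=1-q$, so that $q^*=k/n$ and $y^*=l/n$.

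Direct integration gives, with $\xi=1/(k-1)\in(0,\infty]$,
$$\begin{aligned}
\eta(q)&=qy\int_0^1\frac{dt}{1-ty},\\
q\log\frac{k-q}{k-1}&=qy\int_{-\xi}^0\frac{dt}{1-ty},&\quad y\log\frac k{k-q}&=qy\int_{-\xi}^0\frac{dt}{(1-t)(1-ty)},\\
q\log\frac l{l-y}&=qy\int_0^{1/l}\frac{dt}{1-ty},& y\log\frac{l-y}{l-1}&=qy\int_0^{1/l}\frac{dt}{(1-t)(1-ty)}.
\end{aligned}\tag{A.3}$$

**Lemma A.2.** *If $a,b\le1$ and $aS_1^*+bS_0^*=\log\binom nk$, then $a,b\ge0$ and*
$$H(W)\le aS_1+bS_0.$$

*Proof.* Nonnegativity follows from $\log\binom nk\ge\max(S_0^*,S_1^*)$. The admissible pairs $(a,b)$ form a segment. By symmetry it suffices to treat the endpoint
$$b=1,\qquad a=a(k,l):=1-\frac{\tau(k,l)}{k\log(n/k)}.$$
Since $k\log(n/k)\le le_k\le l\,\tau(k,l)$, we have $a\le1-1/l$.

We use induction on $n$. If $l=1$, then $H(W)=S_0$. Let $l\ge2$, and put $a_1=a(k-1,l)$ and $a_0=a(k,l-1)$. If $k=1$, take $a_1=0$ and omit the terms containing it.

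*Removing a one.* Let $Y$ be the position of a uniformly chosen one. Then $H(W,Y)=H(W)+\log k$ and $H(Y)=S_1/k+\log k$. Hence $H(W)=S_1/k+H(W\mid Y)$.

Given $Y$, apply the induction hypothesis to the remaining positions. Then apply (A.2) with $F=\{Y\ne i\}$, which has probability $1-q_i/k$. This gives $H(W)\le S_0+\sum_iU(q_i)$, where
$$U(q)=\frac{1+(k-1)a_1}k\,\eta(q)-y\log\frac k{k-q}+\frac{k-1}k\,a_1\,q\log\frac{k-q}{k-1}.$$

*Removing a zero.* In the same way, $H(W)\le S_0+\sum_iV(q_i)$, where
$$V(q)=a_0\,\eta(q)-a_0\,q\log\frac l{l-y}+\frac{l-1}l\,y\log\frac{l-y}{l-1}.$$

Both bounds are equalities for the uniform word, so $U(q^*)=V(q^*)=a\eta(q^*)$. It remains to find a convex combination of $U$ and $V$ that lies below $a\eta$.

*Combining the bounds.* By (A.3),
$$a\eta-U=qy\int\frac{u(t)\,dt}{1-ty},\qquad a\eta-V=qy\int\frac{v(t)\,dt}{1-ty},$$
and both integrals vanish at $y=y^*$. The densities are as follows.

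- On $(-\xi,0)$ we have $u=\frac1{1-t}-\frac{k-1}ka_1>0$. On $(0,1)$ the function $u$ is constant, and therefore negative.
- On $(0,1/l)$ we have $v=a-\frac{l-1}{l(1-t)}<0$. On $(1/l,1)$ the function $v$ is constant, and therefore positive. It vanishes for $t<0$.

Let $z=t/(1-ty^*)$, which increases with $t$. The signed measures $u\,dt/(1-ty^*)$ and $v\,dt/(1-ty^*)$ have total mass zero. The integral of $z$ is negative under the first and positive under the second. So a strict convex combination $\mu$ of them satisfies $\int d\mu=\int z\,d\mu=0$.

The density of $\mu$ is positive on $(-\xi,0)$ and negative on $(0,1/l)$. It has constant sign on $(1/l,1)$, and $\int z\,d\mu=0$ forces this sign to be positive.

For $0<y<1$, the function
$$\frac{1-ty^*}{1-ty}=\frac1{1-(y-y^*)z}$$
is convex in $z$. Subtract the affine function of $z$ that agrees with it at $t=0$ and $t=1/l$. The difference has the same sign pattern as $\mu$. Hence $\int\frac{1-ty^*}{1-ty}\,d\mu\ge0$, which is the required inequality. ∎

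The next lemma controls the effect of revealing one position.

**Lemma A.3.** *Let $l\ge2$ and $(k,l)\ne(2,2)$. For $b\in\{0,1\}$ put*
$$A_b=\sum_{i\ne j}P(W_j=b)\,\eta\big(P(W_i=1\mid W_j=b)\big),\qquad\gamma_b=\gamma(k-b,n-1),$$
*with $\gamma_1=0$ if $k=1$. Then*
$$S_1+\gamma_1A_1+\gamma_0A_0\le n\,\gamma(k,n)\,S_1.$$

*Proof.* We may assume $S_1>0$, since otherwise $W$ is deterministic. For the uniform word,
$$A_1^*=k(k-1)\log\frac{n-1}{k-1},\qquad A_0^*=kl\log\frac{n-1}k,$$
and the definition of $\gamma$ gives equality in the claim. Put
$$B_b=\sum_{i\ne j}P(W_i=1,W_j=b)\log\frac{P(W_i=1,W_j=b)}{P(W_i=1)P(W_j=b)}.$$
Then $A_1=(k-1)S_1-B_1$ and $A_0=lS_1-B_0$. So we must show that the uniform word minimizes $(\gamma_1B_1+\gamma_0B_0)/S_1$.

If $k=1$, then $B_0=S_0$ and $H(W)=S_1$. The claim is then Lemma A.2 with $b=1$.

Let $k\ge2$, so that $\xi\le1$, and put $\nu=\gamma_0/\gamma_1-1\ge0$. We must prove
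$$B_1+(1+\nu)B_0\ge\kappa S_1,\qquad\kappa=\frac{e_{n-1}-e_{k-1}+\nu\,l\log\frac n{n-1}}{\log(n/k)},\tag{A.4}$$
where $\kappa$ is the ratio for the uniform word. Write $\langle f\rangle=\sum_{i:q_i>0}\frac{q_i}kf(y_i)$, and define
$$h_s(y)=\frac y{1+sy},\qquad\lambda(y)=\int_0^1\frac{dt}{1-ty},\qquad\Theta(y)=\int_0^\xi\frac{\omega(s)\,ds}{1+sy},$$
where $\omega(s)=\frac{k(1+\nu)}{1+s}-(k-1)$. The function $\omega$ is nonnegative and decreasing on $[0,\xi]$, and $S_1=k\langle y\lambda\rangle$. The variable $w=q^*/q-1$ satisfies $\langle w\rangle\le0$.

**Step 1: a lower bound in terms of the marginals.** Define $y_0>0$ by $h_\xi(y_0)=\langle h_\xi\rangle$. Since $h_\xi$ is an increasing concave function of $w$, we have $y_0\le y^*$. Put $\rho=y/y_0$ and
$$G(y)=\xi y_0\int_1^\rho\frac{(\rho-x)\,dx}{(1+\xi xy)(1+\xi xy_0)}\ \ge0.$$
We claim that
$$B_1+(1+\nu)B_0\ge k\langle y\Theta+G\rangle.\tag{A.5}$$

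The log-sum inequality, applied to the sum over $i$, and (A.3) give
$$B_0\ge\sum_jky_j\log\frac k{k-q_j}=k\int_0^\xi\frac k{1+s}\langle h_s\rangle\,ds.\tag{A.6}$$

Next, $B_1+B_0=\sum_iq_i\sum_{j\ne i}d(u_{ij}\|y_j)$, where $d$ is the binary divergence and $u_{ij}=P(W_j=0\mid W_i=1)$. For every $\sigma\ge0$ we have $d(u\|y)\ge u\log(1+\sigma)-\log(1+\sigma y)$. Also $\sum_{j\ne i}u_{ij}=l=\sum_jy_j$. Hence
$$\sum_{j\ne i}d(u_{ij}\|y_j)\ge l\log(1+\sigma)-\sum_{j\ne i}\log(1+\sigma y_j)=\int_0^\sigma\Big(h_s(y_i)-\frac{ks}{1+s}\langle h_s\rangle\Big)ds.$$
Choose $\sigma=\xi y_i/y_0$ and split the integral at $\xi$. The parts over $[0,\xi]$, together with $\nu$ times (A.6), sum to $k\langle y\Theta\rangle$.

It remains to bound the oriented integral from $\xi$ to $\xi\rho$. The function $h_s=h_\xi/(1+(s-\xi)h_\xi)$ is concave in $h_\xi$ for $s>\xi$ and convex for $s<\xi$. So replacing $\langle h_s\rangle$ by $h_s(y_0)$ can only decrease this integral. With $s=\xi x$, the integrand becomes
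$$\frac{y_0}{1+sy_0}\Big(\frac{\rho-1}{1+sy}-\frac{x-1}{1+s}\Big).$$
Replacing $1+s$ by $1+sy$ again decreases the oriented integral, and yields $G(y)$. This proves (A.5).

All these estimates are equalities for the uniform word. Therefore $\Theta(y^*)=\kappa\lambda(y^*)$. The function $N=\kappa\lambda-\Theta$ is thus increasing and vanishes at $y^*$. To prove (A.4), it remains to show that
$$\langle yN\rangle\le\langle G\rangle.\tag{A.7}$$

**Step 2: $\langle e^{N/\kappa}\rangle\le1$.** For $t\le1$,
$$\frac1{1-ty}-\frac1{1-ty^*}=\frac{tq^*}{(1-ty^*)^2}\cdot\frac w{1+zw},\qquad z=\frac{1-t}{1-ty^*},\qquad\frac{dz}{dt}=-\frac{q^*}{(1-ty^*)^2},$$
and $1+zw>0$. Hence $N/\kappa=\int\frac w{1+zw}\,d\mu(z)$ for a positive measure $\mu$ with two parts.

The part coming from $\lambda$ has density $t=1-zq^*/(1-zy^*)$ on $(0,1)$. By Chebyshev's integral inequality, its mass is at most $1-q^*\lambda(y^*)/2$. The part coming from $\Theta$ lies in $z>1$. By the same inequality, its mass is
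$$\frac{q^*}\kappa\int_0^\xi\frac{s\,\omega(s)\,ds}{(1+sy^*)^2}\le\frac{q^*}\kappa\cdot\frac\xi2\,\Theta(y^*)\le\frac{q^*\lambda(y^*)}2.$$

So $\mu$ has total mass $\beta\le1$, and $\mu([0,z])\le\min(z,\beta)$ for all $z\ge0$. Since $w/(1+zw)$ decreases in $z$,
$$N/\kappa\le\int_0^\beta\frac{w\,dz}{1+zw}=\log(1+\beta w).$$
The claim now follows from $\langle w\rangle\le0$.

**Step 3: bounds on the constants.** We show that
$$k(1+\xi y^*)\,\kappa\le1,\tag{A.8}$$
$$(1+\xi y^*)^2\big(\kappa+\Theta(y^*)\big)\le2\xi\qquad\text{if }k\ge3.\tag{A.9}$$

For $k=2$ and $n=5,6,7$, formula (A.4) gives $\kappa<0.311,\ 0.280,\ 0.257$. These lie below the required bounds $\frac5{16},\ \frac3{10},\ \frac7{24}$.

In all other cases, $\gamma_1\ge\min(\gamma(2,4),\gamma(1,7))>\frac58$. Lemma A.1 then gives $\nu\le\frac15\log\frac k{k-1}$. The function $(1+\xi y)\Theta(y)$ increases in $y$, so
$$(1+\xi y^*)\Theta(y^*)\le\xi k\,\Theta(1),\qquad\Theta(1)=1-e_{k-1}+\nu.$$

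For $k=2$ and $n\ge8$, the left side of (A.8) is therefore at most
$$\frac{4(1-\frac45\log2)}{\lambda(3/4)}<\frac{1.79}{1.84}<1.$$

For $k\ge3$,
$$k\,\Theta(1)\le\int_0^1\frac{kt\,dt}{k-1+t}+\frac k5\log\frac k{k-1}<\frac56,$$
because both terms decrease in $k$ and their sum at $k=3$ is less than $0.811$. By Jensen's inequality and $l\ge2$, we have $1/\lambda(y^*)\le1-y^*/2\le\frac{k+1}{k+2}$. So the left side of (A.8) is at most
$$\frac56\cdot\frac{k(k+1)}{(k-1)(k+2)}\le1.$$
The left side of (A.9) is at most $\frac56\,\xi\,(1+y^*/2)(2-y^*/2)\le\frac{15}8\xi$.

**Step 4: conclusion.** By Step 2, (A.7) follows from the pointwise inequality
$$\rho N-\kappa\,(e^{N/\kappa}-1)\le G/y_0.\tag{A.10}$$
Maximizing over $N$ shows that the left side is at most $\kappa\phi(\rho)$, where
$$\phi(\rho)=\rho\log\rho-\rho+1=\int_1^\rho\frac{\rho-x}x\,dx.$$

Let $\rho\ge1$. The function $(1/x+\xi)(1+\xi xy_0)$ is convex in $x$. It is at most $(1+\xi)(1+\xi y_0)$ both at $x=1$ and at $x=1/y_0\ge\rho$. So for $1\le x\le\rho$, (A.8) gives
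$$\frac{\xi x}{(1+\xi xy)(1+\xi xy_0)}\ge\frac1{k(1+\xi y_0)}\ge\kappa.$$
Hence $G/y_0\ge\kappa\phi(\rho)$.

Let $\rho<1$. Then
$$\frac G{y_0}\ge\frac{\xi(1-\rho)^2}{2(1+\xi y)(1+\xi y_0)}.\tag{A.11}$$
Suppose $k=2$. We have $y\le\rho$, and $\log\rho\le2\frac{\rho-1}{\rho+1}$ gives $\phi(\rho)\le(1-\rho)^2/(1+\rho)$. So (A.11) and (A.8) give $G/y_0\ge\kappa\phi(\rho)$.

Suppose $k\ge3$. Since $y<y^*$, the number $a=-N$ is positive, and $2\kappa+a\le\kappa+\Theta(y)$. By (A.9), (A.11) and the monotonicity of $(1+\xi y)\Theta(y)$,
$$G/y_0\ge\tfrac14(1-\rho)^2(2\kappa+a).$$
Since $e^{-x}\ge\frac{2-x}{2+x}$ for $x\ge0$, the left side of (A.10) is at most
$$(1-\rho)a-\frac{a^2}{2\kappa+a}\le\tfrac14(1-\rho)^2(2\kappa+a).$$
This proves (A.10). ∎

#### A.1.3 Words with any number of letters

Now let $W$ have type $r$. For $A\subset[m]$ put $q_{iA}=P(W_i\in A)$ and $S_A=\sum_i\eta(q_{iA})$. We omit braces around small sets.

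**Lemma A.4.** *We have $H(W)\le\sum_j\gamma(r_j,n)\,S_j$, with equality for the uniform word.*

*Proof.* The equality is (A.1). For $m=2$, the inequality follows from Lemma A.2.

Next let $r=(1,1,2)$. First reveal the positions of letter $3$, and then the rest. Apply Lemma A.2 at both stages, using (A.2) at the second. This gives
$$H(W)\le\big(\tfrac12S_{12}+b'S_3\big)+\tfrac12(S_1+S_2-S_{12}),\qquad b'=0.79\ldots$$
Revealing letter $1$ first gives, with $\theta=\log3/\log(27/4)=0.57\ldots$,
$$H(W)\le(a'S_1+\theta S_{23})+\theta(S_2+S_3-S_{23}),\qquad a'=0.64\ldots$$
Here $a'$ and $b'$ are determined by equality for the uniform word. Average the second bound with its version for letter $2$.

We obtain two bounds of the form $a(S_1+S_2)+bS_3$, one with $a=\frac12$ and one with $b=\theta$. Both pairs lie on the decreasing line of pairs $(a,b)$ that are exact for the uniform word. The pair $(\gamma(1,4),\gamma(2,4))$ lies on this line between them, because $\gamma(1,4)>\frac12$ and $\gamma(2,4)=0.64\ldots>\theta$.

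For all other types with $m\ge3$, use induction on $n$. We have
$$nH(W)=\sum_i\big(H(W_i)+H(W\mid W_i)\big).$$
Apply the induction hypothesis conditionally on $W_i$. Letter $j$ receives the weight $\gamma(r_j-1,n-1)$ if $W_i=j$, and the weight $\gamma(r_j,n-1)$ otherwise. A letter that is used up contributes nothing.

By concavity of $\eta$, we may merge all conditions $W_i=j'$ with $j'\ne j$ into $W_i\ne j$. The total contribution of letter $j$ is then at most the left side of Lemma A.3, applied to the indicator word of $j$. That lemma applies because $m\ge3$ and $r\ne(1,1,2)$. ∎

#### A.1.4 Merging letters

Fix $W$, and let $U_A=\{i:W_i\in A\}$. For a partition $\mathcal Q$ of a nonempty set $A\subset[m]$ define
$$S_{B|A}=\sum_iq_{iB}\log\frac{q_{iA}}{q_{iB}},\qquad S(\mathcal Q)=\sum_{B\in\mathcal Q}S_{B|A},\qquad H(\mathcal Q)=H\big((U_B)_{B\in\mathcal Q}\mid U_A\big),$$
and put $C(\mathcal Q)=S(\mathcal Q)-H(\mathcal Q)$. For $A=[m]$, the starred values agree with Section 2.3. The log-sum inequality gives
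$$0\le S_{B|A}\le S^*_{B|A}=n_B\log(n_A/n_B).$$

Let $\mathcal P$ be a coarsening of $\mathcal Q$, and write $\mathcal Q_R$ for the partition that $\mathcal Q$ induces on a block $R\in\mathcal P$. Direct expansion and the chain rule give
$$S(\mathcal Q)=S(\mathcal P)+\sum_{R\in\mathcal P}S(\mathcal Q_R),\qquad C(\mathcal Q)\ge C(\mathcal P)+\sum_{R\in\mathcal P}C(\mathcal Q_R).\tag{A.12}$$
Applying Lemmas A.2 and A.4 conditionally on $U_A$, and then (A.2), gives
$$C(\{B,R\})\ge\frac{\tau(n_B,n_R)}{S^*_{R|A}}\,S_{R|A}\qquad(A=B\sqcup R),\tag{A.13}$$
$$C(\mathcal Q)\ge\sum_{B\in\mathcal Q}\big(1-\gamma(n_B,n_A)\big)S_{B|A}\qquad(|\mathcal Q|\ge2).\tag{A.14}$$

For $\zeta\ge0$ write $\hat S=S-\zeta S^*$ and $\hat C=C-\zeta C^*$. Relations (A.12)–(A.14) are equalities for the uniform word, so they also hold with hats.

Let $\varepsilon(\mathcal Q)$ be the maximum of $C^*(\mathcal P)/S^*(\mathcal P)$ over the coarsenings $\mathcal P$ of $\mathcal Q$ with at least two blocks. Put $\varepsilon(\mathcal Q)=0$ if $|\mathcal Q|=1$.

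**Lemma A.5.** *For every $\mathcal Q$ and every $\zeta\ge0$,*
$$\hat C(\mathcal Q)\ge\varepsilon(\mathcal Q)\min_{\mathcal P}\hat S(\mathcal P),$$
*where $\mathcal P$ runs over all coarsenings of $\mathcal Q$, including $\{A\}$ and $\mathcal Q$.*

We note two consequences, which are also used inductively in the proof. For $\zeta=1$ the minimum is attained at $\mathcal Q$, so
$$C^*(\mathcal Q)-C(\mathcal Q)\le\varepsilon(\mathcal Q)\big(S^*(\mathcal Q)-S(\mathcal Q)\big).\tag{A.15}$$
If $\mathcal P$ attains $\varepsilon(\mathcal Q)$, then (A.15) for $\mathcal P$ reads
$$C(\mathcal P)\ge\varepsilon(\mathcal Q)\,S(\mathcal P),\tag{A.16}$$
with equality for the uniform word.

*Proof.* We use induction on $|\mathcal Q|$, the case $|\mathcal Q|=1$ being trivial. Put $\varepsilon=\varepsilon(\mathcal Q)$. Call a coarsening *proper* if it differs from $\{A\}$ and $\mathcal Q$. The minimum is never positive, since $\hat S(\{A\})=0$.

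The left side minus the right side is piecewise affine in $\zeta$. It is nonnegative at $\zeta=0$ by (A.14), and its final slope is $\varepsilon S^*(\mathcal Q)-C^*(\mathcal Q)\ge0$. So it suffices to consider values of $\zeta$ at which at least two coarsenings attain the minimum.

*Case 1: a proper coarsening $\mathcal P$ attains the minimum.* For each $R\in\mathcal P$, every coarsening of $\mathcal Q_R$ has $\hat S\ge0$, since otherwise refining $\mathcal P$ would lower $\hat S$. By induction, $\hat C(\mathcal Q_R)\ge0$ and
$$\hat C(\mathcal P)\ge\varepsilon(\mathcal P)\hat S(\mathcal P)\ge\varepsilon\hat S(\mathcal P).$$
Now apply (A.12).

In the remaining cases, both $\{A\}$ and $\mathcal Q$ attain the minimum. Thus $\hat S(\mathcal Q)=0$, and every coarsening has $\hat S\ge0$. We must show that $\hat C(\mathcal Q)\ge0$.

*Case 2: a proper coarsening $\mathcal P$ attains $\varepsilon$.* Then $\varepsilon(\mathcal Q_R)\le\varepsilon$ for each $R\in\mathcal P$, since otherwise refining $\mathcal P$ would raise $C^*/S^*$. Let $\mathcal P_R$ minimize $\hat S$ among the coarsenings of $\mathcal Q_R$. By (A.12), (A.16) and induction,
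$$\hat C(\mathcal Q)\ge\varepsilon\Big(\hat S(\mathcal P)+\sum_R\hat S(\mathcal P_R)\Big)=\varepsilon\,\hat S\Big(\bigcup_R\mathcal P_R\Big)\ge0.$$

*Case 3: $\mathcal Q$ attains $\varepsilon$.* Let $K\in\mathcal Q$ have the largest size $n_K$. Suppose first that $\hat S_{B|A}\ge0$ for all $B\ne K$. Then (A.14) and the monotonicity of $\gamma$ give
$$\hat C(\mathcal Q)\ge\big(1-\gamma(n_K,n_A)\big)\hat S(\mathcal Q)=0.$$

Otherwise, choose $B\ne K$ with $\hat S_{B|A}<0$. Put $R=A\setminus B$, $k=n_B$ and $l=n_R\ge k$. The number $\chi=\hat S(\{B,R\})$ satisfies $0\le\chi\le\hat S_{R|A}$, and every coarsening of $\mathcal Q_R$ has $\hat S\ge-\chi$. By (A.12), (A.13) and induction,
$$\hat C(\mathcal Q)\ge\Big(\frac{\tau(k,l)}{l\log(1+k/l)}-\varepsilon(\mathcal Q_R)\Big)\chi.\tag{A.17}$$
We show that the bracket is nonnegative.

First, take a coarsening $\mathcal P$ of $\mathcal Q_R$. Let $a$ be the size of its largest block, and add $B$ to that block to obtain $\mathcal P'$. Then
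$$C^*(\mathcal P')-C^*(\mathcal P)=\tau(k,l)-\tau(k,a)\ge0,$$
$$S^*(\mathcal P')-S^*(\mathcal P)=\int_0^k\log\frac{l+x}{a+x}\,dx\le k\log\frac la\le\frac kl\,S^*(\mathcal P).$$
Hence $\varepsilon(\mathcal Q_R)\le\frac{k+l}l\,\varepsilon$.

Second, the partition obtained by merging $B$ and $K$ has $C^*\le\varepsilon S^*$, while $\mathcal Q$ has equality. Subtracting, and using (A.1) and Lemma A.1, we get
$$\varepsilon\le\frac{C^*(\{B,K\})}{S^*(\{B,K\})}\le1-\gamma(k,2k)=\frac{\tau(k,k)}{2k\log2}\le\frac{\tau(k,l)}{(k+l)\log(1+k/l)}.$$
The last step holds because the numerator increases and the denominator decreases in $l$. Together, these two estimates show that the bracket in (A.17) is nonnegative. ∎

*Proof of Theorem 1.* Fix $c\in\mathbb R$ and put $\Phi=H-cS=(1-c)S-C$. We claim that
$$\Phi(\mathcal Q)\le\max_{\mathcal P}\sum_{R\in\mathcal P}\Phi^*(\mathcal Q_R)=\Phi^*(\mathcal Q)-\min_{\mathcal P}\Phi^*(\mathcal P),\tag{A.18}$$
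where $\mathcal P$ runs over the coarsenings of $\mathcal Q$. This is trivial for $|\mathcal Q|=1$. If $1-c\ge\varepsilon(\mathcal Q)$, then (A.15) gives $\Phi(\mathcal Q)\le\Phi^*(\mathcal Q)$. Otherwise, let $\mathcal P$ attain $\varepsilon(\mathcal Q)$. Then $\Phi(\mathcal P)\le0$ by (A.16). So $\Phi(\mathcal Q)\le\sum_R\Phi(\mathcal Q_R)$ by (A.12), and induction proves (A.18).

Take for $\mathcal Q$ the partition of $[m]$ into single letters. Then $H^*(\mathcal Q)-H(\mathcal Q)=D(W\|W^*)$. Since $\sum_iq_{ij}=r_j$, we also have $S^*(\mathcal Q)-S(\mathcal Q)=\sum_iD(W_i\|W_i^*)$. Thus
$$D(W\|W^*)\ge c\sum_iD(W_i\|W_i^*)+\min_{\mathcal P}\big(H^*(\mathcal P)-cS^*(\mathcal P)\big).\tag{A.19}$$

We next show that some $\mathcal P_j$ attains this minimum. The minimizers are the partitions that maximize $\sum_{A\in\mathcal P}u(n_A)$, where $u(x)=xf(x)$ and $f(x)=g(x)-c\log x$. Choose one with as many blocks as possible. By Lemma A.1, there is an $x_0$ such that $f$ is nonincreasing on $\{1,\dots,x_0\}$ and strictly increasing on $\{x_0,\dots,n\}$.

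A block with several letters has size greater than $x_0$, since otherwise we could split it. At most one block has size greater than $x_0$, since otherwise we could merge two. So either all blocks are single letters, which is $\mathcal P_{m-1}$, or exactly one block $A$ is not.

In the second case put $a=n_A$, and suppose that $i\in A$, $j\notin A$ and $r_i<r_j$. Optimality gives
$$\frac{u(a+r_j)-u(a)}{r_j}\le f(r_j)\le f(r_i)\le\frac{u(a)-u(a-r_i)}{r_i}.$$
On the other hand, $u(x)\ge x(f(a)+\beta\log(x/a))$ on $[n]$ for some $\beta>0$, with equality at $x=a$. This minorant is strictly convex, which is a contradiction. So $A$ consists of letters with the largest counts, and the partition has the block sizes of some $\mathcal P_j$.

Taking the supremum over $c$ in (A.19) now gives the inequality with $\Lambda_r$.

For optimality, fix the positions occupied by each block of $\mathcal P_j$, and arrange the letters uniformly within them. This word has $D(W\|W^*)=H^*(\mathcal P_j)$ and $\sum_iD(W_i\|W_i^*)=S^*(\mathcal P_j)$. ∎

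#### A.1.5 From words to samples

*Proof of Theorem 2.* 1. Let $\Pi$ be a uniform permutation of $[n]$, independent of the sample. Put $Z=(X_{\Pi(1)},\dots,X_{\Pi(n)},\mathbf T)$, and call its law $\bar{\mathbb P}$. This law is exchangeable. For every exchangeable $Q$, invariance and the chain rule give
$$D(\mathbb P\|Q)=\mathbb E\,D(\mathbb P_{Z|\Pi}\|Q)=I(\Pi;Z)+D(\bar{\mathbb P}\|Q).$$
Hence $\Delta=D(\mathbb P\|\bar{\mathbb P})=I(\Pi;Z)$.

The word $W_i=j(\Pi(i))$ is uniform of type $r$. Apply Theorem 1 to its conditional law given $Z$, and use Jensen's inequality. This gives
$$\Delta\ge I(W;Z)\ge\Lambda_r\Big(\sum_iI(W_i;Z)\Big).$$
Finally, $I(W_i;Z)\ge I(W_i;X_{\Pi(i)},\mathbf T)=\mathcal I$.

2. Every sample has $0\le n\mathcal I\le nH(J)=S^*(\mathcal P_{m-1})$. Give window $j$ the stamp $j$, and draw one random partition $\mathcal P$ from $\mathcal P_0,\dots,\mathcal P_{m-1}$. Let every observation in window $j$ consist of $\mathcal P$ and the block of $\mathcal P$ that contains $j$. Then
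$$n\mathcal I=\mathbb E\,S^*(\mathcal P),\qquad\Delta=H(Z\mid\mathcal P)=\mathbb E\,H^*(\mathcal P).$$
Varying the law of $\mathcal P$ realizes every point on the graph of $\Lambda_r$.

3. The lower bound follows from part 1. It is attained by the sample of part 2 with a suitable deterministic $\mathcal P$, and that sample is independent.

For the upper bound, let $Q$ give the stamps their original law. Given the stamps, let it make the observations i.i.d. with law $\bar p=\frac1n\sum_ip_{T_i}$. Let $f_j$ be the density of the law of $(X,\mathbf T)$ given $J=j$ with respect to its unconditional law. For each measurable set $A\subset\mathfrak X$, almost surely,
$$\int_Af_{j(i)}(x,\mathbf T)\,\bar p(dx)=p_{T_i}(A).$$
Checking on rectangles shows that $d\mathbb P/dQ=\prod_if_{j(i)}(X_i,\mathbf T)$. Therefore $\Delta\le D(\mathbb P\|Q)=n\mathcal I$.

To see that the constant $1$ is optimal, take fixed stamps. Independently, let $X_i=j(i)$ with probability $\delta$ and $X_i=0$ otherwise. Then $n\mathcal I=\delta\sum_jr_j\log(n/r_j)$. The density $d\mathbb P/d\bar{\mathbb P}$ is at least $1$ on the support of $\mathbb P$. It equals $n/r_j$ when exactly one observation is nonzero and that observation lies in window $j$. Hence $\Delta\ge(1-\delta)^{n-1}n\mathcal I$, and we let $\delta\to0$. ∎

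*Proof of Corollary 1.* Use windows of size one, and write $\mathcal I_n$ for the dependency. By Theorem 2,
$$\frac{\log n!}{n\log n}\,\mathcal I_n\le\frac{\Delta_n}n\le\mathcal I_n\le I(X;J,\mathbf T)=I(X;T).$$

Let $\alpha$ and $\beta$ be measurable maps on $\mathfrak X$ and $\mathfrak T$ with finitely many values. By data processing,
$$\mathcal I_n\ge I\big(\alpha(X);J\mid\beta(T_1),\dots,\beta(T_n)\big).$$
The right side is the expected mutual information of the finite channel from $\beta(T)$ to $\alpha(X)$, when its input has the empirical law of the $\beta(T_i)$. By the law of large numbers and continuity, it converges to $I(\alpha(X);\beta(T))$. If this limit is positive, then so is the right side for every $n\ge2$, because two inputs with different output laws both occur with positive probability.

On arbitrary measurable spaces, $I(X;T)$ is the supremum of $I(\alpha(X);\beta(T))$ over all such maps (Gray, 2011). Also, $I(X;T)=0$ exactly when $p_t\otimes P_T$ is a product measure, that is, when there is no proper drift. Both claims follow. ∎

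*Proof of Corollary 2.* We use the duality of Carlen and Cordero-Erausquin (2009). Fix the observations and stamps, and put $f_i(j)=n\,h(j\mid X_i)/r_j$. Then $\mathbb Ef_i(W_i^*)=1$, so $\mathbb E\log f_i(W_i)\le D(W_i\|W_i^*)$ for every random word $W$.

The average of $E_c$ over all permutations of the observations is $\mathbb E\prod_if_i(W_i^*)^c$. By the Gibbs variational principle, its logarithm equals
$$\sup_W\Big(c\sum_i\mathbb E\log f_i(W_i)-D(W\|W^*)\Big).$$
For $c\le c_r$ this is at most $0$ by Theorem 1. Integrating against an exchangeable $Q$ gives $\mathbb E_QE_c\le1$.

Conversely, let $\mathcal P$ attain $c_r$. Let $Q$ be the symmetrization of the corresponding deterministic sample from the proof of Theorem 2. For an observation showing the block $A$, put $h(j\mid A)=r_j/n_A$ if $j\in A$, and $0$ otherwise. Then $\mathbb E_QE_c=\exp(cS^*(\mathcal P)-H^*(\mathcal P))$, which exceeds $1$ for $c>c_r$. ∎
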